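\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\nA}[1]{\|#1\|_A}
\newcommand{\nAi}[1]{\|#1\|_{A^{-1}}}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Finite termination with inexact matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With exact matrix-vector products, conjugate gradients minimizes a strictly convex quadratic in $n$ variables in at most $n$ steps, however ill-conditioned the problem. We determine what remains of this property when every product carries an adversarial relative error $\omega\in(0,1)$ in the energy norm. For any fixed relative accuracy $\epsilon\in(\omega^2,1)$ on the objective, the optimal worst-case number of products for a deterministic algorithm is
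\[
n+\left(\frac{\pi\,\log\frac{1}{1-\omega^2}}{2\arccos\omega}+o(1)\right)\frac{n}{\log n},
\]
with no assumption on the spectrum. No algorithm can guarantee $\epsilon<\omega^2$. We also treat variable precision, where the delay is governed by the sum of $-\log(1-\omega_j^2)$ over the first $n$ products.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ q(x)=\tfrac12x^TAx-b^Tx,
\end{equation}
with solution $x_*=A^{-1}b$, when the symmetric positive definite matrix $A$ is accessible only through inaccurate products. The aim is to find $x$ such that
\begin{equation}\label{target}
q(x)-q(x_*)\le\epsilon\,|q(x_*)|,\qquad\text{that is,}\qquad \nA{x-x_*}^2\le\epsilon\,\nA{x_*}^2 .
\end{equation}
The method of conjugate gradients (CG) \cite{HS} has two classical guarantees. One is a rate of convergence that depends on the condition number $\kappa$ of $A$. The other is termination after $n$ products, which holds for every $A$. We ask what inexactness does to the second.

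The question comes from the work of Gratton, Simon, Titley-Peloquin and Toint \cite{GSTT}. They use the criterion (\ref{target}), and they measure the error in a product $c=(A+E)p$ by the primal-dual norm
\begin{equation}\label{pdnorm}
\|E\|_{A^{-1},A}=\|A^{-1/2}EA^{-1/2}\|_2 .
\end{equation}
We say that the product has \emph{accuracy $\omega$} if this norm is at most $\omega$. This is the case when $A$ is replaced by a spectrally close surrogate, which may change from one product to the next. It is also the case when $A=J^TW^{-1}J$ and the inner system with $W$ is solved to relative error $\omega$ in its own energy norm, whatever the conditioning of $J$. Both (\ref{target}) and (\ref{pdnorm}) are invariant under linear changes of variables. It therefore makes sense to ask how many products are needed over \emph{all} positive definite matrices of order $n$.

It is observed in \cite{GSTT} that reorthogonalization forces the recurred residual of inexact CG to vanish within $n$ steps. This alone gives no information on the true residual. The residual gap of CG is controlled there by an inaccuracy budget, which calls for accuracies of order $\sqrt{\epsilon/n}$ if $n$ steps contribute equally to the decrease of $q$. In the earlier theory of inexact Krylov methods \cite{SS,ES}, the admissible errors depend on small singular values of $A$ or of its projections.

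Errors of fixed relative size have mainly been studied for gradient methods, in the Euclidean norm and in terms of $\kappa$; see \cite{Gannot,VG} and the references there. Vasin and Gasnikov \cite{VG} prove a lower bound of order $\kappa^{\pi/(2\pi-2\arcsin\omega)}$ for linear-span methods, and report upper bounds of order $\sqrt\kappa+\omega^2\kappa$. Chen et al.\ \cite{CEMMU} find such exponents for exact products with normal matrices whose spectra lie in a sector. For exact products with positive definite matrices, lower bounds are given in \cite{NY,BHSW,DEM}. None of these lower bounds goes beyond $n$ products. We know of no earlier upper bound at fixed accuracy that is independent of $\kappa$.

\medskip
{\bf Contributions.}
Let the first $n$ products have accuracies $\omega_1,\dots,\omega_n$, taken from a fixed compact subinterval of $(0,1)$. Let all later products have a fixed accuracy $\omega\in[0,1)$, and fix $\epsilon\in(\omega^2,1)$. Define
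\begin{equation}\label{Sbeta}
S=\sum_{j=1}^n\log\frac1{1-\omega_j^2},\qquad \beta=\frac2\pi\arccos\omega\in(0,1].
\end{equation}
We prove that the optimal worst-case number of products for a deterministic algorithm is
\begin{equation}\label{main}
N=n+(1+o(1))\,\frac{S}{\beta\log n}\qquad(n\to\infty).
\end{equation}
Thus $n+o(n)$ products suffice even if each has a relative error of $99\%$, and they reach any fixed accuracy above the limit $\omega^2$ set by the errors. On the other hand, every fixed positive error level forces a delay of order $n/\log n$.

In Section~\ref{s-first} we show that $n$ products yield a preconditioner whose quality depends on $S$ alone, and that about $S/(\beta\log n)$ more remove its worst defects. In Section~\ref{s-solve} we finish the solve with $o(n/\log n)$ products. Section~\ref{s-lower} proves the matching lower bound. Our results are theoretical, and all operations other than the products are taken to be exact.

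\medskip
{\bf Notations.}
For $M$ symmetric positive definite, $\|x\|_M=(x^TMx)^{1/2}$. We write $\preceq$ for the semidefinite order, $\Pi_{\cW}$ for the Euclidean projector onto a subspace $\cW$, and $\one$ for the vector of ones. Logarithms are natural, and a bar denotes the arithmetic mean of a finite sequence. If $X$ is an $n\times n$ matrix with positive eigenvalues $\lambda_i$, then
\[
\Psi(X)=\Tr(X)-\log\det X-n=\sum_i(\lambda_i-1-\log\lambda_i)\ge0
\]
is the potential of Byrd and Nocedal \cite{BN}, shifted by $n$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $\omega$, $\epsilon$, the interval containing the $\omega_j$, and the exponent $\nu$ of Section~\ref{s-solve}, unless a subscript indicates more.

\section{Analysis of the first $n$ products}\label{s-first}

Call a pair $(p,c)$ \emph{admissible} for $A$, at accuracy $\omega$, if $\nAi{c-Ap}\le\omega\nA p$. This holds exactly when $c=(A+E)p$ for some $E$ with $\|E\|_{A^{-1},A}\le\omega$. One can even take $E$ symmetric, by choosing for $A^{-1/2}EA^{-1/2}$ a multiple of a reflection. Admissibility means that the quadratic form
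\begin{equation}\label{Q}
Q_A(p,c)=\nAi{c-Ap}^2-\omega^2\nA p^2=(1-\omega^2)\nA p^2-2p^Tc+\nAi c^2
\end{equation}
is nonpositive. In $Q_A$, the accuracy is always that of the pair considered. Admissibility implies
\begin{equation}\label{basic}
(1-\omega)\nA p^2\le p^Tc\le(1+\omega)\nA p^2,\qquad \nAi c\le2\nA p .
\end{equation}

An algorithm knows $b$, $\epsilon$ and the accuracies. It chooses each query $p$, and its output $x$, as arbitrary functions of the previous answers. We define $N$ as the least number of products with which some such algorithm achieves (\ref{target}) for all $A$, all $b\neq0$ and all admissible answers.

By the Cauchy--Schwarz inequality, (\ref{target}) implies $\big|b^Tx-\nAi b^2\big|\le\sqrt\epsilon\,\nAi b^2$. A single $x$ can therefore serve for two matrices $A$ and $A'$ only if
\begin{equation}\label{ratio}
\frac{b^T(A')^{-1}b}{b^TA^{-1}b}\le\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}.
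\end{equation}
The answers $c=p$ are admissible at accuracy $\omega$ for both $I/(1-\omega)$ and $I/(1+\omega)$. So if all products have accuracy $\omega$, no number of them can guarantee $\epsilon<\omega^2$.

The following algorithm builds approximations $H$ of $A^{-1}$ and $B$ of $A$ at the same time. Their product can be monitored without knowing $A$.

\begin{algorithm}[ht]
\caption{Construction of a preconditioner}\label{alg1}
\begin{algorithmic}
\State Given $\tau>0$, set $H=B=0$.
\For{$j=1,\dots,n$}
\State {\it (1)}~~Choose $p_j\ne0$ orthogonal to $c_1,\dots,c_{j-1}$, and obtain its product $c_j$
\State {\it (2)}~~$H\leftarrow H+(1-\omega_j^2)\,p_jp_j^T/p_j^Tc_j$, \quad $B\leftarrow B+c_jc_j^T/p_j^Tc_j$
\EndFor
\While{$\lambda_{\min}(HB)<\tau$}
\State {\it (3)}~~Choose $p$ with $p^TBp<\tau\,p^TH^{-1}p$, and obtain its product $c$
\State {\it (4)}~~$H\leftarrow H+(1-\omega^2)\,pp^T/p^Tc$, \quad $B\leftarrow B+cc^T/p^Tc$
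\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t-prec}
After the first $n$ products of Algorithm~\ref{alg1}, $H$ and $B$ are positive definite and
\begin{equation}\label{psiS}
\Psi(HA)+\Psi(BA^{-1})\le S .
\end{equation}
If $\log((1-\omega^2)/\tau)>2$, the algorithm stops after
\begin{equation}\label{mbound}
m\le\frac{S}{\log((1-\omega^2)/\tau)-2}
\end{equation}
further products, and then
\begin{equation}\label{final-H}
\Tr(HA)\le2(n+m),\qquad \lambda_{\min}(HA)\ge\frac{\tau}{2(n+m)} .
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{basic}) we may scale every pair so that $p^Tc=1$. By (\ref{Q}), each update increases $\Tr(HA)+\Tr(BA^{-1})$ by at most $2$. The matrix $[p_1\cdots p_n]^T[c_1\cdots c_n]$ is triangular with unit diagonal. After the first loop we therefore have
\[
\det(HA)\det(BA^{-1})=\det H\det B=\prod_{j=1}^n(1-\omega_j^2)=e^{-S},
\]
and (\ref{psiS}) follows.

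In the second loop, $1=(p^Tc)^2\le(p^TBp)(c^TB^{-1}c)$. Hence each update multiplies $\det H\det B$ by
\[
\big(1+(1-\omega^2)p^TH^{-1}p\big)\big(1+c^TB^{-1}c\big)\ge(1-\omega^2)\frac{p^TH^{-1}p}{p^TBp}\ge\frac{1-\omega^2}{\tau}.
\]
It thus lowers the nonnegative left-hand side of (\ref{psiS}) by at least $\log((1-\omega^2)/\tau)-2$, which gives (\ref{mbound}). At termination, both traces are at most $2(n+m)$, so that
$\tau H^{-1}\preceq B\preceq2(n+m)A$. This proves (\ref{final-H}).
\end{proof}

\noindent
We make three comments on this result.
\begin{enumerate}
\item Kaporin's condition number \cite{Kap} of $HA$ is $(\Tr(HA)/n)^n/\det(HA)=\min_{t>0}e^{\Psi(tHA)}$. After $n$ products it is therefore at most $\prod_j(1-\omega_j^2)^{-1}$, whatever $A$ is.
\item The proof is valid for any $\omega_j\in[0,1)$. Since $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$, the bound (\ref{psiS}) places the eigenvalues of $HA$ within $2\sqrt S+S$ of $1$. So if $S\le\epsilon/9$, there is no delay at all: $x=Hb$ satisfies (\ref{target}) after $n$ products.
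\item Step (1) asks for one-sided conjugacy, as in the semi-conjugate direction methods of \cite{YGPC}. The reorthogonalized inexact CG of \cite{GSTT} provides it automatically, for as long as its recurred residuals $r_j$ are nonzero. Indeed, in that method $\alpha_k=\|r_k\|_2^2/p_k^Tc_k$, the vector $r_{k+1}$ is the component of $r_k+\alpha_kc_k$ orthogonal to $r_1,\dots,r_k$, and $p_j=-\|r_j\|_2^2\sum_{i\le j}r_i/\|r_i\|_2^2$. For $j>k$ this gives
\[
\frac{\alpha_kc_k^Tp_j}{\|r_j\|_2^2}=\frac{\alpha_kc_k^Tp_k}{\|r_k\|_2^2}-\frac{\alpha_kc_k^Tr_{k+1}}{\|r_{k+1}\|_2^2}=1-1=0 .
\]
\end{enumerate}

\section{Completing the solve}\label{s-solve}

We shall take $\tau$ slightly larger than $n^{-\beta}$. The condition number allowed by (\ref{final-H}) is then almost $n^{2+\beta}$, and even its square root is far too many products. We must exploit the bound on the trace, which says that there are few large eigenvalues. With exact products, CG does this by itself \cite{AL}. With errors of fixed size, we use an implicit iteration and learn a preconditioner for its steps as we go. All products in this section have accuracy $\omega$.

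\subsection{Implicit steps}

An exact implicit step solves $d+A(w+d)=b$ for $d$. The next lemma shows that a sequence of such steps can be carried out with hardly more error than a single product contains. Paying for failed implicit steps by the improvement of a matrix approximation is an idea used, for exact gradients, in \cite{JJM}.

\begin{lemma}\label{l-impl}
Suppose that $\Tr(A)\le\Lambda$ for a known $\Lambda\ge1$, and let $\eta\in(0,1)$. There is a procedure that, given $w$ and $b$, returns $d$ such that
\begin{equation}\label{impl}
\nAi{b-d-A(w+d)}\le\omega\nA{w+d}+\eta\big(\nA w+\nAi b\big).
\end{equation}
Any $K$ successive calls, with adaptively chosen inputs, use at most $C_\eta(K+\Lambda)\log(2\Lambda)$ products in total.
\end{lemma}

\begin{proof}
Let $M=I+A$. The procedure keeps, from call to call, a symmetric matrix $P\succeq(1+\Lambda)^{-1}I$. Initially $P=I$, so that $\Psi(PM)\le\Lambda$.

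\emph{Tests.} To test a vector $z\ne0$, obtain its product $c$ and compute $\gamma=(z^Tz+z^Tc)/z^TP^{-1}z$. By (\ref{basic}), $(1-\omega)\gamma_*\le\gamma\le2\gamma_*$, where $\gamma_*=z^TMz/z^TP^{-1}z$. Adding $t\,zz^T/z^TP^{-1}z$ to $P$ changes $\Psi(PM)$ by $t\gamma_*-\log(1+t)$. If $\gamma>8$, we do this with $t=-\frac12$. If $\gamma<(1-\omega)/8$, we do it with $t=8$. In both cases the test \emph{fails}, and $\Psi(PM)$ falls by more than $1$.

After a failure, any eigenvalue of $P$ below $(1+\Lambda)^{-1}$ is raised to that value. This does not increase $\Psi(PM)$, whose derivative with respect to an eigenvalue $\lambda$ of $P$ with unit eigenvector $v$ is $v^TMv-1/\lambda$. The current call is then restarted. There are at most $\Lambda$ failures in all. It thus suffices to describe an attempt that uses at most $C_\eta\log(2\Lambda)$ products and achieves (\ref{impl}) if none of its tests fails.

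The zero vector passes by convention. With $\chi=16/(1-\omega)$, we have
\begin{align}
\chi^{-1}\|z\|_{P^{-1}}^2\le\|z\|_M^2&\le\chi\|z\|_{P^{-1}}^2&&\text{if $z$ passes},\label{pass1}\\
\|g\|_P^2&\le\chi\|g\|_{M^{-1}}^2&&\text{if $Pg$ passes}.\label{pass2}
\end{align}
The second line follows from the first and $\|g\|_P^2\le\|g\|_{M^{-1}}\|Pg\|_M$.

\emph{Sweeps.} Let $h>0$ be a small constant, fixed at the end; the constants $C$ do not depend on it. A sweep with input $(w,a)$ starts from $d_0=0$. For $j=0,\dots,J-1$, where $J=\lceil h^{-2}\rceil$, it obtains the product $c_j$ of $w+d_j$, tests $d_j$ and $P(d_j+c_j)$, and sets
\[
g_j=d_j+c_j-a,\qquad d_{j+1}=d_j-hPg_j .
\]
Put $s=\nA w+\|a\|_P$. By (\ref{basic}), $\|d_j+c_j\|_{M^{-1}}\le3\|d_j\|_M+2\nA w$. Then (\ref{pass1}) and (\ref{pass2}) give $\|g_j\|_P\le C(\|d_j\|_{P^{-1}}+s)$. Admissibility and (\ref{pass1}) give
\[
d_j^Tg_j\ge(1-\omega)\|d_j\|_M^2-2\nA{d_j}\nA w-\|d_j\|_{P^{-1}}\|a\|_P\ge\gamma_0\|d_j\|_{P^{-1}}^2-Cs^2,
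\]
where $\gamma_0=(1-\omega)/(2\chi)$. Moreover,
\begin{equation}\label{sweep-id}
\|d_{j+1}\|_{P^{-1}}^2=\|d_j\|_{P^{-1}}^2-2h\,d_j^Tg_j+h^2\|g_j\|_P^2 .
\end{equation}
For small $h$, the right-hand side is at most $(1-\gamma_0h)\|d_j\|_{P^{-1}}^2+Chs^2$. By induction, $\|d_j\|_{P^{-1}}\le Cs$ for $j\le J$, and $\|g_j\|_P\le Cs$ for $j<J$. Take means over $0\le j<J$. Using $\bar g=-P^{-1}d_J/(hJ)$, and summing (\ref{sweep-id}) for the last bound, we get
\begin{equation}\label{sweep1}
\bar d+\bar c=a+\bar g,\qquad \|\bar d\|_M+\|\bar d\|_{P^{-1}}\le Cs,\qquad\|\bar g\|_P\le Chs,\qquad \frac1J\sum_jd_j^Tg_j\le Chs^2 .
\end{equation}
Since $Q_A$ is a quadratic form and $Q_A(p,c)\ge-2p^Tc$ for all $(p,c)$,
\begin{align*}
Q_A(w+\bar d,\bar c)&=\frac1J\sum_jQ_A(w+d_j,c_j)-\frac1J\sum_jQ_A(d_j-\bar d,c_j-\bar c)\\
&\le\frac2J\sum_j(d_j-\bar d)^T(c_j-\bar c)\le\frac2J\sum_jd_j^Tg_j-2\bar d^{\,T}\bar g\le Chs^2 .
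\end{align*}
Here we used $c_j-\bar c=(g_j-\bar g)-(d_j-\bar d)$. It follows that
\begin{equation}\label{sweep2}
\nAi{\bar c-A(w+\bar d)}\le\omega\nA{w+\bar d}+C\sqrt h\,s .
\end{equation}

\emph{An attempt.} Test $Pb$, and then perform $\ell=1+\lceil\log_2(1+\Lambda)\rceil$ sweeps. The first has input $(w,b)$. Sweep $i+1$ has input $(0,-\bar g^{(i)})$, where superscripts number the sweeps. Return
\[
d=\sum_{i=1}^\ell\bar d^{(i)}-\bar g^{(\ell)},\qquad\text{so that}\qquad b-d=\sum_{i=1}^\ell\bar c^{(i)} .
\]
Let $s_i$ be the value of $s$ in sweep $i$. By (\ref{pass2}), $s_1\le C(\nA w+\nAi b)$. By (\ref{sweep1}), $s_{i+1}\le Chs_i\le s_i/2$ for small $h$. Hence $\sum_{i\ge2}s_i\le Chs_1$, and
\[
\nA{\bar g^{(\ell)}}\le(1+\Lambda)\|\bar g^{(\ell)}\|_P\le Chs_1 .
\]
In particular, $\nA{d-\bar d^{(1)}}\le Chs_1$. For $i\ge2$, (\ref{sweep1}) and (\ref{sweep2}) give $\nAi{\bar c^{(i)}-A\bar d^{(i)}}\le Cs_i$. Adding these bounds to (\ref{sweep2}) for the first sweep, we obtain
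\[
\nAi{b-d-A(w+d)}\le\omega\nA{w+d}+C\sqrt h\,s_1 .
\]
This is (\ref{impl}) when $h$ is small enough in terms of $\eta$. The attempt uses at most $1+3J\ell$ products.
\end{proof}

\subsection{The outer iteration}

Fix $\nu$ with $1<\nu<1+\beta$, and write $(1-z)^\nu=\sum_{j\ge0}a_jz^j$. Then $a_0=1$ and $\sum_{j\ge1}|a_j|=2\nu-1\le3$. We use the implicit Gr\"unwald--Letnikov scheme of order $\nu$ \cite{Lub}. Iterations whose stability region has a corner of this kind were proposed for stochastic gradient descent by Yarotsky \cite{Yar}. The error analysis starts from a small-gain argument, a standard tool for inexact gradient methods \cite{Gannot}.

\begin{algorithm}[ht]
\caption{Implicit iteration of order $\nu$}\label{alg2}
\begin{algorithmic}
\State Given $\Lambda$ and $\eta$, set $K=\lceil\Lambda/\eta^2\rceil$.
\For{$k=0,\dots,K-1$}
\State {\it (1)}~~$w_k=-\sum_{j=1}^ka_jx_{k-j}$
\State {\it (2)}~~Obtain $d_k$ from Lemma~\ref{l-impl} with input $(w_k,b)$, and set $x_k=w_k+d_k$
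\EndFor
\State {\it (3)}~~Return $x=(1-\omega^2)K^{-1}\sum_kx_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t-trace}
Suppose that $A\succeq\mu I$ and $\Tr(A)\le R\mu$, for known $\mu>0$ and $R\ge2$. Then (\ref{target}) can be achieved with at most $CR^{1/(1+\nu)}\log R$ products.
\end{theorem}

\begin{proof}
Put $\Lambda=R^{1/(1+\nu)}$. After multiplying $A$ and $b$ by a known scalar, we have $\Tr(A)\le\Lambda$ and $A\succeq\Lambda^{-\nu}I$. We apply Algorithm~\ref{alg2} with a small constant $\eta$. The cost follows from Lemma~\ref{l-impl}, and it remains to bound the error. The constants $C$ below do not depend on $\eta$.

The estimates are homogeneous in $b$, so assume $\nAi b=1$. Define
\[
\xi_*=A^{-1/2}b,\qquad\xi_k=A^{1/2}x_k,\qquad\phi_k=A^{-1/2}(b-d_k-Ax_k).
\]
For sequences of length $K$, write $\rms\xi^2=K^{-1}\sum_k\|\xi_k\|_2^2$, and identify a vector with the constant sequence. Since $d_k=\sum_{j=0}^ka_jx_{k-j}$, we have $\xi=\cG(\xi_*-\phi)$, where $\cG$ is the causal convolution with generating function
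\[
G(z)=A\big((1-z)^\nu I+A\big)^{-1}=I-(1-z)L(z),\qquad L(z)=(1-z)^{\nu-1}\big((1-z)^\nu I+A\big)^{-1}.
\]
Let $\rho=\sin(\nu\pi/2)$. The condition $\nu<1+\beta$ says exactly that $\rho>\omega$. On the closed unit disc, $(1-z)^\nu$ lies in the sector $|\arg|\le\nu\pi/2$, so
\[
|(1-z)^\nu+\lambda|\ge\rho\max\{\lambda,|1-z|^\nu\}\qquad(\lambda>0).
\]
By Parseval's identity and causality, $\rms{\cG\psi}\le\rms\psi/\rho$ for every sequence $\psi$.

Write $L(z)=\sum_kL_kz^k$. On an eigenvector of $A$ with eigenvalue $\lambda$, the matrix $L_k$ acts as a scalar $l_k(\lambda)$, and
\[
\sum_{k\ge0}l_k(\lambda)^2\le C\int_0^\infty\frac{t^{2\nu-2}}{\max\{\lambda,t^\nu\}^2}\,dt\le C\lambda^{-1/\nu}\le C\eta^2K .
\]
For a constant sequence $\zeta$, we have $(\cG\zeta-\zeta)_k=-L_k\zeta$. For any sequence $\psi$, we have $\sum_{k<K}(\cG\psi-\psi)_k=-\sum_{k<K}L_{K-1-k}\psi_k$. Working in an eigenbasis of $A$, and using the Cauchy--Schwarz inequality in the second case, we deduce that
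\begin{equation}\label{transient}
\rms{\cG\zeta-\zeta}\le C\eta\|\zeta\|_2,\qquad \|\overline{\cG\psi}-\bar\psi\|_2\le C\eta\rms\psi .
\end{equation}

Now (\ref{impl}) and $\sum_{j\ge1}|a_j|\le3$ give $\rms\phi\le(\omega+3\eta)\rms\xi+\eta$, while $\rms\xi\le(1+\rms\phi)/\rho$. For $\eta\le(\rho-\omega)/6$, both norms are therefore at most $C$, and
\begin{equation}\label{gain}
\rms\phi^2\le\omega^2\rms\xi^2+C\eta .
\end{equation}
Put $\zeta=\xi_*-\bar\phi$, so that $\xi=\cG\zeta-\cG(\phi-\bar\phi)$. By (\ref{transient}),
\[
\|\bar\xi-\zeta\|_2\le C\eta,\qquad \rms{\xi-\bar\xi}\le\rms{\xi-\zeta}\le\rho^{-1}\rms{\phi-\bar\phi}+C\eta .
\]
Splitting both sides of (\ref{gain}) into mean and fluctuation, and using $\omega<\rho$, we obtain
\[
\|\bar\phi\|_2^2+\rms{\phi-\bar\phi}^2\le\omega^2\|\bar\xi\|_2^2+\rms{\phi-\bar\phi}^2+C\eta .
\]
The fluctuations cancel. Since $\|\xi_*-\bar\xi-\bar\phi\|_2\le C\eta$, this leaves $\|\bar\xi-\xi_*\|_2^2\le\omega^2\|\bar\xi\|_2^2+C\eta$. Finally,
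\[
\nA{x-x_*}^2=\|(1-\omega^2)\bar\xi-\xi_*\|_2^2=\omega^2+(1-\omega^2)\big(\|\bar\xi-\xi_*\|_2^2-\omega^2\|\bar\xi\|_2^2\big)\le\omega^2+C\eta,
\]
which is at most $\epsilon$ for small $\eta$.
\end{proof}

\subsection{The resulting upper bound}

\begin{theorem}\label{t-upper}
$N\le n+(1+o(1))\,S/(\beta\log n)$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,\beta/2)$ and run Algorithm~\ref{alg1} with $\tau=n^{-\beta+2\delta}$. By Theorem~\ref{t-prec}, it uses $n+m$ products, where
\[
m\le\frac{S}{(\beta-2\delta)\log n-C}.
\]
Since $S=\Theta(n)$, we have $m\le n$ for large $n$.

Now change variables by $x=H^{1/2}\hat x$. A product of accuracy $\omega$ with $H^{1/2}AH^{1/2}$ costs one such product with $A$, and (\ref{target}) is unchanged. By (\ref{final-H}), Theorem~\ref{t-trace} applies with $\mu=\tau/(4n)$ and $R=16\,n^{2+\beta-2\delta}$. With $\nu=1+\beta-\delta$, it uses
\[
O\big(n^{(2+\beta-2\delta)/(2+\beta-\delta)}\log n\big)=o(n/\log n)
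\]
products. As $\delta$ is arbitrary, the result follows.
\end{proof}

\section{A matching lower bound}\label{s-lower}

Fix a deterministic algorithm and a unit vector $b$. We shall answer its queries so that two matrices violating (\ref{ratio}) remain consistent with all the answers. We may assume that the algorithm does not stop early and that its queries are unit vectors. Fix $\delta\in(0,\frac15)$, put $\tau=n^{-\beta-\delta}$, and let $n$ be large. The constants $C$ do not depend on $\delta$.

The construction rests on a consequence of (\ref{Q}). If $Z\succeq0$ and $(A')^{-1}=A^{-1}+Z$, then $A'\preceq A$, and so
\begin{equation}\label{mono}
Q_{A'}(p,c)\le Q_A(p,c)+c^TZc .
\end{equation}
We are thus free to enlarge $A^{-1}$ on any subspace orthogonal to the past answers. There is still some freedom on a subspace that is only nearly orthogonal to them.

\subsection{Hiding a subspace}

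\begin{lemma}\label{l-hide}
The first $n-1$ queries can be answered so that $b,c_1,\dots,c_{n-1}$ are linearly independent and the following holds. The answers are divided into \emph{seeds} and \emph{regular} answers, and there is a subspace $\cW_0\supset\{c_1,\dots,c_{n-1}\}^\perp$ such that
\begin{enumerate}
\item[(i)] each regular answer satisfies $Q_I(p_j,c_j)\le0$ and is orthogonal to $\cW_0$;
\item[(ii)] each seed satisfies $Q_I(p_j,c_j)\le-\frac34\omega_j^2$ and $\|\Pi_{\cW_0}c_j\|_2^2\le\tau$;
\item[(iii)] $\dim\cW_0\ge(1-C\delta)\,S/(\beta\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with $\cW=\R^n$ and answer the queries in blocks. The first answer of a block is a seed $v=c_j$, chosen with $\|v-p_j\|_2<\omega_j/2$, and it leaves $\cW$ unchanged. The block ends as soon as $\|\Pi_\cW v\|_2^2\le\tau$.

Until then the answers are regular. Given $p_j$, let $u=\pm\Pi_\cW v/\|\Pi_\cW v\|_2$, with the sign chosen so that $u^Tp_j\ge0$. Put $\hat\omega_j=(1-\delta)\omega_j$. We choose $c_j$ with
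\begin{equation}\label{tilt}
\|c_j-p_j\|_2<\omega_j,\qquad u^Tc_j>\hat\omega_j\|c_j\|_2,
\end{equation}
and replace $\cW$ by $\cW\cap c_j^\perp$. To see that such a vector exists, write $p_j=au+z$ with $z\perp u$, take $t\in(\hat\omega_j,\omega_j)$, and set
\[
c_j=(1-t^2)z+\big(a+t\sqrt{1-t^2}\,\|z\|_2\big)u .
\]
Then $\|c_j-p_j\|_2=t\|z\|_2$ and $u^Tc_j\ge t\|c_j\|_2>0$. The projection of $u$ onto the new subspace has squared norm $1-(u^Tc_j)^2/\|\Pi_\cW c_j\|_2^2\le1-\hat\omega_j^2$. So each regular answer multiplies $\|\Pi_\cW v\|_2^2$ by at most $1-\hat\omega_j^2$.

Every answer is chosen from a nonempty open set. We may therefore take $c_j$ outside the proper subspace $\spn\{b,c_1,\dots,c_{j-1}\}$. After $n-1$ answers, let $\cW_0$ be the intersection of $\cW$ with the orthogonal complement of the last seed, whose block may be unfinished. Then (i) and (ii) hold.

If there are $\ell$ blocks, there are $n-1-\ell$ regular answers, and so $\dim\cW_0\ge\ell$. Each seed has $\|v\|_2^2\le4$. Hence the sum of $-\log(1-\hat\omega_j^2)$ over any one block is at most $\log(1/\tau)+C$. The sum over all blocks is at least $(1-C\delta)S-C$. This gives (iii).
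\end{proof}

\subsection{A chain of inexact products}

The remaining queries are answered with a nonsymmetric variant of the tridiagonal matrix used in classical lower bounds \cite{NY,Nes}. Hiding a sectorial matrix inside a relative error is also the mechanism of \cite{VG}, where the matrix is normal. Here we need Hessenberg form and a bound on the diagonal of the inverse.

\begin{lemma}\label{l-chain}
For every $k\ge1$ there are real matrices $\tilde T$ and $T=T^T$, with rows and columns indexed by $0,\dots,k$, such that
\begin{enumerate}
\item[(i)] $0\prec T\preceq I$, $\one^TT\one=\frac14$, and $\|T^{-1/2}(\tilde T-T)T^{-1/2}\|_2\le\omega$;
\item[(ii)] for $j<k$, $\tilde Te_j\in\spn\{e_0,\dots,e_{j+1}\}$ and $\one^T\tilde Te_j=0$;
\item[(iii)] $(T^{-1})_{jj}\le Ck^\beta$ for all $j$;
\item[(iv)] the $i$-th smallest eigenvalue of $T$ is at least $(i/k)^2/C$.
\end{enumerate}
\end{lemma}

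\begin{proof}
Let $F$ be the upper shift and $D=I-F$, so that $(Dx)_j=x_j-x_{j+1}$ with $x_{k+1}=0$, and $D\one=e_k$. Powers of $D$ are defined by the binomial series in $F$. They are upper triangular with unit diagonal. Put
\[
X=\tfrac14D^TD^{\beta}=\tfrac14D^TD^{\beta-1}D,\qquad T=\tfrac12(X+X^T),\qquad\tilde T=(1-\omega^2)X .
\]
The matrix $X$ is upper Hessenberg and $\one^TX=\frac14e_k^T$. This gives (ii) and $\one^TT\one=\frac14$. As $\|F\|_2\le1$ and the coefficients of $(1-z)^\beta$ have absolute sum $2$, we also have $\|X\|_2\le1$.

For $x\in\mathbb C^{k+1}$, put $f(t)=\sum_j(Dx)_je^{-\mathrm ijt}$. Then
\[
x^*Xx=\frac1{8\pi}\int_{-\pi}^\pi(1-e^{\mathrm it})^{\beta-1}|f(t)|^2\,dt ,
\]
where the weight is integrable because $\beta>0$. Its argument is at most $\theta=(1-\beta)\pi/2=\arcsin\omega$ in absolute value. Therefore
\begin{equation}\label{Tlow}
x^*Tx\ge\frac{\cos\theta}{8\pi}\int_{-\pi}^\pi|1-e^{\mathrm it}|^{\beta-1}|f(t)|^2\,dt\ge\frac{\cos\theta}8\|Dx\|_2^2 ,
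\end{equation}
and the skew-symmetric matrix $Y=T^{-1/2}(X-T)T^{-1/2}$ has norm at most $\tan\theta$. It follows that
\[
\|T^{-1/2}(\tilde T-T)T^{-1/2}\|_2^2=\|(1-\omega^2)Y-\omega^2I\|_2^2\le(1-\omega^2)^2\tan^2\theta+\omega^4=\omega^2 ,
\]
which completes (i). The eigenvalues of $D^TD$ are $4\sin^2\frac{(2i-1)\pi}{4k+6}$ for $1\le i\le k+1$, so (\ref{Tlow}) gives (iv).

Finally, $x_j=\sum_{l\ge j}(Dx)_l=\frac1{2\pi}\int_{-\pi}^\pi f(t)\sum_{l=j}^ke^{\mathrm ilt}\,dt$. By the Cauchy--Schwarz inequality and (\ref{Tlow}),
\[
|x_j|^2\le C\,x^*Tx\int_0^\pi\min\{k+1,\pi/t\}^2\,t^{1-\beta}\,dt\le Ck^\beta\,x^*Tx .
\]
This is (iii).
\end{proof}

\subsection{Spending the hidden subspace}

Hiding a chain of length $k$ from an algorithm takes about $2k$ dimensions. A single chain would therefore lose a factor $2$ in the delay. We use many short chains instead, and recover half of the dimensions after each.

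From now on all answers count as regular. Let $\cT$ consist of $b$ and the vectors $\tau^{-1/2}\Pi_{\cW_0}c_j$ for the seeds $c_j$. It has at most $n$ elements, each of norm at most $1$. A \emph{state with parameters} $(\Gamma,\iota)$, where $\Gamma\ge2$, is a triple $(A,\cW,y)$ with these properties:
\begin{enumerate}
\item[(S1)] $Z=A^{-1}-I$ is positive semidefinite with range in $\cW_0$, and all regular answers given so far are admissible for $A$;
\item[(S2)] $\cW$ is a subspace of $\cW_0$ orthogonal to all these answers;
\item[(S3)] $y\in\cW$, $b^Ty=1$, and $1/\Gamma\le\nA y^2\le1$;
\item[(S4)] $|v^Ty|\le\Gamma$ and $v^TZv\le\Gamma n^\beta$ for all $v\in\cT$;
\item[(S5)] at most $\iota$ eigenvalues of $A$ are smaller than $1/\Gamma$.
\end{enumerate}
By Lemma~\ref{l-hide}, there is a vector $y_0\in\cW_0$ orthogonal to $c_1,\dots,c_{n-1}$ with $b^Ty_0=1$. Put $A_0=(I+y_0y_0^T)^{-1}$. Since $\|y_0\|_2\ge1$, we have $y_0^TA_0y_0\in[\frac12,1)$. Together with (\ref{mono}), this shows that $(A_0,\cW_0,y_0)$ is a state with parameters $(2,1)$.

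We shall use Burkholder's inequality \cite{Bur}: if $f_1,\dots,f_k$ are martingale differences with values in a Hilbert space and $r\ge2$, then
\[
\Big(\mathbb E\Big\|\sum_jf_j\Big\|^r\Big)^{1/r}\le(r-1)\Big(\mathbb E\Big(\sum_j\|f_j\|^2\Big)^{r/2}\Big)^{1/r}.
\]
Taking $r=2\log n$ and applying Markov's inequality, we see that if $\sum_j\|f_j\|^2\le s^2$ always holds, then
\begin{equation}\label{burk}
\mathbb P\Big(\Big\|\sum_jf_j\Big\|>2e\,s\log n\Big)\le n^{-2}.
\end{equation}

\begin{lemma}\label{l-stage}
Let $(A,\cW,y)$ be a state with parameters $(\Gamma,\iota)$, and let $k\ge1$ satisfy $\dim\cW\ge2k+\iota+2$. The next $k$ queries can be answered at accuracy $\omega$ so as to leave a state $(A_+,\cW_+,y_+)$ with $\dim\cW_+\ge\dim\cW-k$ and parameters
\[
(\Gamma_+,\iota_+)=\big(C\Gamma^3\log^2n,\ \iota+Ck/\log n\big).
\]
If $k=1$, the same holds with an answer of accuracy $0$.
\end{lemma}

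\begin{proof}
Take $T$ and $\tilde T$ from Lemma~\ref{l-chain}. For the last assertion, take those for $\omega=0$ and $k=1$; they are fixed matrices, so the bounds used below remain valid.

Let $\cV$ be the set of vectors in $\cW\cap b^\perp$ that are $A$-orthogonal to $y$ and lie in the span of the eigenvectors of $A$ with eigenvalue at least $1/\Gamma$. Then $\dim\cV\ge2k$, and $\|u\|_2^2\le\Gamma\nA u^2$ on $\cV$. Put $u_0=y/\nA y$, and number the new queries $p_1,\dots,p_k$. On receiving $p_j$, choose $u_j\in\cV$ with $\nA{u_j}=1$ that is $A$-orthogonal to $u_1,\dots,u_{j-1}$ and to $p_1,\dots,p_j$. Its sign is still free. With $U=[u_0\cdots u_k]$, we have $U^TAU=I$. Define
\[
c_j=Ap_j+AU(\tilde T-I)U^TAp_j,\qquad A_+=A+AU(T-I)U^TA,\qquad y_+=\nA y\,U\one,
\]
and $\cW_+=\cW\cap\{c_1,\dots,c_k\}^\perp$. The vector $U^TAp_j$ is supported on the indices $0,\dots,j-1$. By Lemma~\ref{l-chain}(ii), the answer $c_j$ therefore involves only $u_0,\dots,u_j$, which are known when it is given.

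Extend the columns of $U$ to an $A$-orthonormal basis of $\R^n$. In that basis $A_+$ is represented by $T\oplus I$, and the map producing the answers by $\tilde T\oplus I$. The new answers are thus admissible for $A_+$, by Lemma~\ref{l-chain}(i). Moreover,
\[
A_+^{-1}=A^{-1}+U(T^{-1}-I)U^T .
\]
The added matrix is positive semidefinite with range in $\cW$. By (\ref{mono}) and (S2), the earlier regular answers remain admissible. This proves (S1) and (S2) for the new state. For (S3), note that
\[
y_+^Tc_j=\nA y\,\one^T\tilde TU^TAp_j=0,\qquad b^Ty_+=b^Ty=1,\qquad\|y_+\|_{A_+}^2=\tfrac14\nA y^2 .
\]
By Lemma~\ref{l-chain}(iv), $u^TA_+u\ge u^TAu/\log^2n$ on a subspace of codimension at most $Ck/\log n$. Intersecting it with a subspace of codimension at most $\iota$ on which $u^TAu\ge\|u\|_2^2/\Gamma$ gives (S5).

It remains to choose the signs so that (S4) holds. Choose the sign of each $u_j$ by an independent fair coin, after its direction has been fixed. For $v\in\cT$, put $\xi_j=u_j^Tv$. Then $\xi_1,\dots,\xi_k$ are martingale differences. The vectors $u_1,\dots,u_k$ are $A$-orthonormal and lie in $\cV$, so
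\[
\sum_{j=1}^k\xi_j^2\le\max\{(u^Tv)^2:u\in\cV,\ \nA u=1\}\le\Gamma .
\]
Apply (\ref{burk}) to $f_j=\xi_j$ and to $f_j=\xi_jT^{-1/2}e_j$, using Lemma~\ref{l-chain}(iii) in the second case. There are at most $2n$ bad events, each of probability at most $n^{-2}$. Hence some choice of signs gives, for all $v\in\cT$,
\[
\Big|\sum_{j=1}^k\xi_j\Big|^2\le C\Gamma\log^2n,\qquad\Big\|\sum_{j=1}^k\xi_jT^{-1/2}e_j\Big\|_2^2\le C\Gamma n^\beta\log^2n .
\]
Also, $\xi_0^2\le\Gamma^3$ by (S3) and (S4). With $Z_+=A_+^{-1}-I$, we conclude that
\[
|v^Ty_+|\le\Gamma+C\Gamma^{1/2}\log n,\qquad v^TZ_+v\le v^TZv+\Big\|\sum_{j=0}^k\xi_jT^{-1/2}e_j\Big\|_2^2\le C\Gamma^3n^\beta\log^2n .
\]
This is (S4).
\end{proof}

\noindent
We can now complete the proof of (\ref{main}).

\begin{theorem}\label{t-main}
Fix $\omega\in[0,1)$, $\epsilon\in(\omega^2,1)$ and a compact subinterval of $(0,1)$. Uniformly over $\omega_1,\dots,\omega_n$ in that interval,
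\[
N=n+(1+o(1))\,\frac{\pi}{2\arccos\omega}\cdot\frac1{\log n}\sum_{j=1}^n\log\frac1{1-\omega_j^2}\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{t-upper}. For the lower bound, take $\delta$ small and answer the first $n-1$ queries as in Lemma~\ref{l-hide}. Put $m=\dim\cW_0$. Answer the $n$-th query by the last assertion of Lemma~\ref{l-stage}. Then apply that lemma $\lfloor1/\delta\rfloor-3$ more times with $k=\lfloor\delta m\rfloor$. Before each application, $\dim\cW\ge4\delta m-1$ and $\iota\le1+Cm/\log n$, so the hypothesis of the lemma holds for large $n$.

In total we have answered at least $n+(1-5\delta)m$ queries. The number of applications does not depend on $n$, so the final state $(A,\cW,y)$ has $\Gamma\le(\log n)^{C_\delta}$. Define $A'$ by
\[
(A')^{-1}=A^{-1}+t\,yy^T,\qquad t=\frac{2\,b^TA^{-1}b}{1-\sqrt\epsilon}\le C\Gamma n^\beta .
\]
The regular answers are admissible for $A$ by (S1). They are admissible for $A'$ by (\ref{mono}), since they are orthogonal to $y$. For a seed $c_j$, the range of $Z+tyy^T$ lies in $\cW_0$, and (S4) gives
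\[
c_j^TZc_j\le c_j^T(Z+t\,yy^T)c_j\le\tau\big(\Gamma n^\beta+t\,\Gamma^2\big)\le C\Gamma^3n^{-\delta}=o(1).
\]
By Lemma~\ref{l-hide}(ii) and (\ref{mono}), applied with $I$ as the initial matrix, the seeds are also admissible for both $A$ and $A'$ when $n$ is large.

The algorithm thus returns the same $x$ for both matrices. But $b^Ty=1$, so
\[
\frac{b^T(A')^{-1}b}{b^TA^{-1}b}=1+\frac2{1-\sqrt\epsilon}>\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}.
\]
By (\ref{ratio}), $x$ fails (\ref{target}) for at least one of them. Hence $N>n+(1-5\delta)m$. Lemma~\ref{l-hide}(iii) completes the proof, since $\delta$ is arbitrary.
\end{proof}

\noindent
Three consequences are worth recording.
\begin{enumerate}
\item Taking all $\omega_j$ equal to $\omega$ gives the formula in the abstract. For $\omega=\frac12$, the delay is $(\frac32\log\frac43+o(1))\,n/\log n$, or about $0.43\,n/\log n$.
\item Taking $\omega=0$ gives a statement about mixed precision. After $n$ products of any fixed accuracy $\omega_0\in(0,1)$, the number of exact products that is necessary and sufficient for any fixed $\epsilon$ is asymptotic to $-n\log(1-\omega_0^2)/\log n$.
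\item In the proof, the ratio of the two optimal values can be made any fixed constant by increasing $t$. The lower bound therefore also applies to estimating $q(x_*)$ within any constant factor.
\end{enumerate}

\section{Conclusions}

We have studied the finite termination property when matrix-vector products are inexact in the primal-dual norm of \cite{GSTT}. It survives at every error level below one, with a delay that does not depend on the condition number, and we have found the leading term of that delay. The first $n$ products enter only through the sum $S$ of the terms $-\log(1-\omega_j^2)$, which plays the role of an inaccuracy budget for termination. The later products enter only through the angle $\arccos\omega$.

These results concern the number of products. The algorithms store dense matrices, their constants have not been optimized, and we have not tested them numerically. For very ill-conditioned matrices, a fixed accuracy in the norm (\ref{pdnorm}) is also more than low-precision rounding provides. The natural applications are inner iterations and spectrally equivalent models.

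Two questions remain open. Our adversary chooses $A$ after seeing the queries, so the lower bound covers deterministic algorithms only, and we do not know whether randomization can shorten the delay. We have also not determined the delay when the accuracies $\omega_j$ tend to zero with $n$, between the case $S\le\epsilon/9$, where there is none, and the case $S=\Theta(n)$ settled here.

\end{document}
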